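# Local integral formulas and Markov fields for Heaviside neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

For odd $d$, Kainen, Kůrková and Vogt represented a test function of $d$ variables by uniformly distributed Heaviside units, weighted by half-space integrals of its iterated Laplacian. We ask which other symmetric measures $\nu$ on the units allow such a formula, with any compactly supported function of mean zero in place of the iterated Laplacian. On a convex domain of dimension $d\ge2$, this happens exactly when $d$ is odd and, for some homogeneous polynomial $P$ of degree $d+1$, the measure $P\nu$ is uniform on the units that cross the domain. If $\nu$ has a positive, locally bounded density with locally integrable reciprocal, the same condition decides whether the infinitely wide random network is a Markov field. Both results extend to integer powers of the ReLU. We also find the measures that allow the logarithmic formula of even dimensions on the whole space.

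**Keywords:** One-hidden-layer network, Heaviside function, integral formula, Green's function, Radon transform, Lévy Brownian motion, Markov field.

## 1 Introduction

For odd $d$, every smooth compactly supported function on $\mathbb R^d$ satisfies

$$f(x)=\int_{S^{d-1}\times\mathbb R}\Big(\int_{e\cdot y+b\ge0}Lf(y)\,dy\Big)\,\vartheta(e\cdot x+b)\,d\nu(e,b),\tag{1}$$

where $\vartheta$ is the Heaviside function, $d\nu=de\,db$, and $L$ is a multiple of $\triangle^{(d+1)/2}$. This is the form that Kainen, Kůrková and Vogt [11] gave to the formula of [14]. Their derivation rests on a coincidence: up to constants, $\|x\|$ is both an average of plane waves and a Green's function. In even dimensions they needed a logarithmic factor in the inner integral.

The units of a network need not be uniformly distributed. For which other measures $\nu$ is there a local operator $L$ satisfying (1)? Could a well-chosen $\nu$ remove the logarithm?

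The question has a probabilistic counterpart. A wide network with random units approaches a Gaussian field (Neal [17]). The uniform measure corresponds to Lévy's Brownian motion (Chentsov [4]), which is Markov in odd dimensions and not in even ones (McKean [15]). Molchan [16] treated Lévy fields on spaces of constant curvature. Pitt [20] and Kotani [12] characterized stationary Markov fields by the reciprocal of the spectral density. These explicit results all use a transitive symmetry group. Without one, the criteria of Pitt [20] and Künsch [13] express the Markov property as locality of a reproducing kernel Hilbert space, but do not say which networks have it.

We answer both questions with no transitive symmetry and no smoothness of $\nu$. In each case the reciprocal of the density must be a homogeneous polynomial. For the Markov problem, under an integrability assumption on that reciprocal, much less than conditional independence already forces this. It suffices that the conditional covariance across one shell, however thick, have finite rank. The conclusion then holds for the units that cross the enclosed ball.

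## 2 Preliminaries

### 2.1 Networks with a continuum of hidden units

Throughout, $d\ge2$, the set $\Omega\subset\mathbb R^d$ is nonempty, open and convex, $r\ge0$ is an integer, and

$$m=d+1+2r.$$

The activation is $\vartheta_r(t)=t^r\vartheta(t)/r!$. Thus $r=0$ gives the Heaviside function and $r=1$ the ReLU.

A *form* is a real homogeneous polynomial, possibly zero. We write $\Pi_r$ for the polynomials of degree at most $r$ and $\mathcal D(U)$ for the test functions on $U$. The notation $f\equiv g$ on $U$ means that $f-g$ agrees almost everywhere on $U$ with one member of $\Pi_r$.

Units are indexed by $z=(e,b)\in Z=S^{d-1}\times\mathbb R$, and $\lambda$ denotes the measure $de\,db$. For $A\subset\mathbb R^d$, put

$$A^*=\{(e,b)\in Z:\ e\cdot x+b=0\text{ for some }x\in A\}.$$

This set is open if $A$ is open and compact if $A$ is compact.

The units $z$ and $-z$ are proportional modulo $\Pi_r$. We therefore always take $\nu$ to be a signed Radon measure on $\Omega^*$ that is *symmetric*, meaning invariant under $z\mapsto-z$. A function or measure is *reduced* if this map multiplies it by $(-1)^{r+1}$.

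Define

$$T\mu(x)=\int\vartheta_r(e\cdot x+b)\,d\mu(e,b),\qquad T^*g(e,b)=\int g(y)\,\vartheta_r(e\cdot y+b)\,dy,$$

so that $\int g\,T\mu=\int T^*g\,d\mu$. Call $g$ *balanced* if it is integrable, compactly supported and orthogonal to $\Pi_r$. Then $T^*g$ is continuous and reduced, and it vanishes off $K^*$, where $K$ is the convex hull of the support of $g$. Integration by parts in $b$ gives

$$\int b^j\,T^*g(e,b)\,db=\frac{(-1)^j\,j!}{(j+r+1)!}\int g(y)(e\cdot y)^{j+r+1}dy,\tag{2}$$

which is a form of degree $j+r+1$ in $e$. These are the moment conditions for the Radon transform [8].

### 2.2 Plane waves and distributions

Put $\delta^{(-1-i)}=\vartheta_i$ for $i\ge0$. For a test function $f$ and an integer $j$, let

$$W_jf(e,b)=\int f(y)\,\delta^{(j)}(e\cdot y+b)\,dy.$$

Then $W_0$ is the Radon transform, $W_{j+1}=\partial_bW_j$, and $W_{-r-1}=T^*$. For $j\ge0$, the function $W_jf$ is smooth and supported in $(\operatorname{supp}f)^*$.

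For odd $d$, Radon's inversion formula [8], integrated by parts $r+1$ times, reads

$$f=T(w_f\lambda),\qquad w_f=c\,W_{d+r}f,\qquad c=\frac{(-1)^{m/2}}{2(2\pi)^{d-1}}.\tag{3}$$

The weight $w_f$ is reduced. See [11, 14] for $r=0$ and [18, 19] for $r\ge1$. With $\hat f(\xi)=\int f(y)\exp(-i\xi\cdot y)\,dy$, Plancherel's theorem gives

$$\int|W_jf|^2d\lambda=\frac1\pi\int\|\xi\|^{2j+1-d}|\hat f(\xi)|^2d\xi\qquad(j\ge0).\tag{4}$$

We shall use the following version of Holmgren's theorem [9, Lemma 8.4.17 and Theorem 8.5.6].

**(H)** *Let $\phi$ be a tempered distribution whose Fourier transform is supported in a closed cone containing neither of the unit vectors $\pm n$. Suppose that, near $x_0$, $\phi$ vanishes on one side of a sphere through $x_0$ with normal $n$. Then $\phi$ vanishes near $x_0$.*

### 2.3 Random networks

When $\nu$ is positive, let $F$ be the centered Gaussian field, defined modulo $\Pi_r$, with

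$$\mathbb E\,F(g)F(g')=\int T^*g\;T^*g'\,d\nu$$

for balanced $g,g'\in\mathcal D(\Omega)$. This is the network whose output weights are white noise with intensity $\nu$.

For open $U\subset\Omega$, the observations of $F$ in $U$ form the closed subspace $G(U)\subset L^2(\nu)$ spanned by the $T^*g$ with $g\in\mathcal D(U)$ balanced. For compactly supported $u\in L^2(\nu)$, duality gives

$$u\perp G(U)\iff T(u\nu)\equiv0\text{ on }U.\tag{5}$$

Let $k(U,V)$ be the rank of the orthogonal projection onto $G(V)$, restricted to $G(U)\ominus G(U\cap V)$. It is the rank of the conditional covariance between the field in $U$ and the field in $V$, given the field in $U\cap V$. In particular, it vanishes exactly when they are conditionally independent.

We call $F$ *Markov in $\Omega$* if $k(U,V)=0$ for all open $U,V$ with $U\Subset\Omega$ and $U\cup V=\Omega$.

## 3 Integral formulas with a prescribed measure on the hidden units

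### 3.1 The Classification theorem

Let $E=y\cdot\nabla$ be the Euler operator. To a form $P(v,b)=\sum p_{\beta n}v^\beta b^n$ on $\mathbb R^d\times\mathbb R$ we associate the differential operator

$$L_P=\sum p_{\beta n}\,(-\partial)^\beta\prod_{i=0}^{n-1}(E-r+i).$$

**Theorem 1** *For a symmetric signed Radon measure $\nu$ on $\Omega^*$, the following are equivalent.*

*(i) For each $f\in\mathcal D(\Omega)$ there is a balanced $g$, supported in $\Omega$, such that $f\equiv T\big((T^*g)\,\nu\big)$ on $\Omega$.*

*(ii) The dimension $d$ is odd, and $P\nu=\lambda$ on $\Omega^*$ for a form $P$ of degree $m$.*

*In that case necessarily $g=cL_Pf$, and $f=T\big((T^*g)\,\nu\big)$ at every point of $\mathbb R^d$.*

Condition (i) does not ask that $g$ depend linearly, continuously or locally on $f$. The formula of [11] is the case $r=0$, $P=\|v\|^{d+1}$. Another instance of (1), for $d=3$, is

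$$d\nu=\frac{de\,db}{e_1^4+e_2^4+e_3^4+b^4},\qquad 8\pi^2L=\partial_1^4+\partial_2^4+\partial_3^4+E(E+1)(E+2)(E+3).$$

The proof uses three propositions. The first is a standard consequence of the Fourier slice theorem.

**Proposition 1** *Let $\mu$ be a reduced measure with $\int(1+|b|)^rd|\mu|<\infty$, and suppose that $T\mu\equiv f$ on $\mathbb R^d$, where $f\in\mathcal D(\mathbb R^d)$. Then $f$ determines $\mu$. If $d$ is even and $\mu$ has compact support, then $f=0$.*

**Proof.** Let $\gamma\in\mathcal D(\mathbb R^d\setminus\{0\})$. Then $\hat\gamma$ is orthogonal to all polynomials, and Fourier inversion gives

$$T^*\hat\gamma(e,b)=(2\pi)^{d-1}\int_{\mathbb R}(i\tau)^{-r-1}\gamma(\tau e)\exp(i\tau b)\,d\tau.$$

Insert this in $\int\gamma\hat f=\int\hat\gamma f=\int T^*\hat\gamma\,d\mu$. As $\mu$ is reduced, the two signs of $\tau$ contribute equally. Taking $\gamma$ to be a product in polar coordinates, we obtain

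$$\int\psi(e)\exp(i\tau b)\,d\mu=\frac{i^{r+1}\tau^{d+r}}{2(2\pi)^{d-1}}\int\psi(e)\hat f(\tau e)\,de\tag{6}$$

for smooth real $\psi$ and $\tau>0$. These numbers and their conjugates determine $\mu$.

If $\mu$ has compact support, both sides of (6) are entire in $\tau$, so (6) holds for all real $\tau$. Replace $\tau$ by $-\tau$ and $\psi(e)$ by $\psi(-e)$. The left side is multiplied by $(-1)^{r+1}$ and the right side by $(-1)^{d+r}$. For even $d$ both must vanish. Hence $\mu=0$ and $f=0$. □

On a bounded domain, weights are not unique [6]. Uniqueness returns when all the units cross a compact part of the domain. The use of (H) for Radon transforms follows Boman and Quinto [3].

**Proposition 2** *Let $K\subset\Omega$ be compact and convex, and let $\mu$ be a finite reduced measure carried by $K^*$. Suppose that $T\mu\equiv f$ on $\Omega$, where $f\in\mathcal D(\Omega)$. If $d$ is even, then $f=0$. If $d$ is odd, then $\mu=w_f\lambda$.*

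**Proof.** Enlarge $K$ so that it contains the support of $f$. For $|\beta|=r+1$, the distribution

$$\phi=\partial^\beta T\mu=\int e^\beta\,\delta(e\cdot x+b)\,d\mu(e,b)$$

vanishes on $\Omega\setminus K$. Suppose that the closed set $\operatorname{supp}\phi\setminus\Omega$ is nonempty. Choose $x_0$ in it and $y_0\in K$ at minimal distance, and let $n$ be the unit vector from $y_0$ to $x_0$. Near $x_0$, $\phi$ vanishes inside the sphere through $x_0$ centered at $y_0$.

By convexity, the hyperplane through $x_0$ with normal $n$ misses $K$. By compactness, there are $\varepsilon>0$ and a neighborhood of $x_0$ that meets no hyperplane of $K^*$ whose normal is within $\varepsilon$ of $\pm n$. Deleting these directions from $\mu$ does not change $\phi$ near $x_0$. The Fourier transform of $\delta(e\cdot x+b)$ is supported on the line $\mathbb Re$, so (H) applies after the deletion. Thus $\phi$ vanishes near $x_0$, a contradiction.

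All derivatives of $T\mu-f$ of order $r+1$ therefore vanish on $\mathbb R^d$. Now apply Proposition 1 and (3). □

The next proposition extracts a polynomial from the moment conditions. Boman [2] used these conditions for a different rigidity theorem, on supports of Radon transforms. We allow finitely many linear constraints on the test functions, which will be needed in Section 4.

**Proposition 3** *Let $B$ be an open ball, $h\in L^1_{\rm loc}(B^*)$, and $0\le N\le n$ integers. Let $\mathcal N\subset\mathcal D(B)$ be a subspace of finite codimension $\kappa$, with $\kappa=0$ if $d=2$. Suppose that, for all $f\in\mathcal N$ and $j\ge0$,*

$$e\mapsto\int b^j\,h(e,b)\,W_Nf(e,b)\,db$$

*agrees almost everywhere with a form of degree $j+n-N$. Then $h$ agrees almost everywhere on $B^*$ with a form of degree $n$.*

**Proof.** *Step 1: a kernel of finite rank.* The identity $t^N\delta^{(N)}(t)=(-1)^NN!\,\delta(t)$ gives

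$$(-1)^NW_0f=\sum_{j+|\beta|=N}\frac{b^je^\beta}{j!\,\beta!}\,W_N(y^\beta f).$$

Suppose that $y^\beta f\in\mathcal N$ for all $|\beta|\le N$. Then

$$\int h\,W_0f\,db=\int h(e,-e\cdot y)f(y)\,dy$$

is a form of degree $n$ in $e$. Such $f$ make up a subspace of finite codimension. Hence the operator from $\mathcal D(B)$ to $L^1(S^{d-1})$ with the locally integrable kernel $h(e,-e\cdot y)$ has finite rank. Its kernel is then a finite sum of products of a function of $e$ and a function of $y$. So, for $e$ outside a null set, the plane waves $\phi_e(y)=h(e,-e\cdot y)$ lie in one finite-dimensional subspace of $L^1_{\rm loc}(B)$.

*Step 2: dependence on $b$.* We use a familiar device for plane waves [5]. Choose $\phi_{e_1},\dots,\phi_{e_s}$ spanning all these $\phi_e$. Given $e\ne\pm e_1,\dots,\pm e_s$, choose $\eta_i\perp e_i$ with $\eta_i\cdot e\ne0$. The operator $\prod_i(\eta_i\cdot\nabla)$ annihilates each $\phi_{e_i}$, hence also $\phi_e$. Thus $\partial_b^sh(e,\cdot)=0$, and almost everywhere on $B^*$,

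$$h(e,b)=\sum_{0\le i<s}a_i(e)\,b^i.$$

*Step 3: dependence on $e$.* Put $M_lf(e)=\int b^{l+N}W_Nf\,db$. This is a nonzero constant times $\int f(y)(e\cdot y)^ldy$, so it lies in the space $\mathcal F_l$ of forms of degree $l$ in $d$ variables. The hypothesis, with $j=\kappa+N$, says that

$$\sum_{i<s}a_i\,M_{\kappa+i}f\in\mathcal F_{\kappa+n}\qquad(f\in\mathcal N).$$

Finitely many moments of a test function on $B$ can be prescribed freely. The image of $\mathcal N$ under $f\mapsto(M_{\kappa+i}f)_{i<s}$ therefore has codimension at most $\kappa$ in $\bigoplus_{i<s}\mathcal F_{\kappa+i}$. Fix $i$, put $l=\kappa+i$, and intersect this image with the summand $\mathcal F_l$. We get a subspace $I\subset\mathcal F_l$, of codimension at most $\kappa$, with $a_iI\subset\mathcal F_{\kappa+n}$.

Since $\dim\mathcal F_l\ge l+1>\kappa$, the space $I$ is nonzero. So either $a_i=0$, or $a_i=A/D$ almost everywhere, with $A,D$ coprime forms and $\deg A-\deg D=n-i$. In the latter case $D$ divides every member of $I$. If $D$ were nonconstant, the codimension of $I$ would be at least

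$$\dim\mathcal F_l-\dim\mathcal F_{l-1}=\binom{l+d-2}{d-2}.$$

This equals $1$ for $d=2$ and is at least $l+1$ for $d\ge3$. In both cases it exceeds $\kappa$. Hence each nonzero $a_i$ is a form of degree $n-i$. □

**Proof of Theorem 1.** Assume (ii). For every integer $j$ we have $t\delta^{(j)}(t)=-j\delta^{(j-1)}(t)$. Writing $b=(e\cdot y+b)-e\cdot y$ and integrating by parts, we find

$$e_iW_jf=W_{j-1}(-\partial_if),\qquad b\,W_jf=W_{j-1}\big((E+d-j)f\big).\tag{7}$$

These rules reflect the description of the Radon transform as a Fourier transform in homogeneous coordinates [7]. For the monomial $v^\beta b^n$, start at $j=d+r$, apply the second rule $n$ times, and then apply the first $|\beta|$ times. Since $d+r-m=-r-1$, we arrive at

$$P\,W_{d+r}f=T^*L_Pf.\tag{8}$$

For large $b$ the left side vanishes, and the right side is $\int L_Pf(y)(e\cdot y+b)^rdy/r!$. These powers span $\Pi_r$, so $g=cL_Pf$ is balanced. By (8), $(T^*g)\nu=w_fP\nu=w_f\lambda$, and (3) gives the formula.

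Assume (i). For each $f$ choose a corresponding $g$ and put $u_f=T^*g$. By Proposition 2, $d$ is odd and $u_f\nu=w_f\lambda$. For any two test functions,

$$u_fw_{f'}\lambda=u_fu_{f'}\nu=u_{f'}w_f\lambda.$$

All these functions are continuous, and at each point of $\Omega^*$ some $w_f$ is nonzero. Hence there is a continuous $h$ on $\Omega^*$ such that

$$u_f=h\,w_f\ \text{ for all }f,\qquad h\nu=\lambda.\tag{9}$$

By (2), Proposition 3 applies on each ball $B\subset\Omega$, with $N=d+r$, $n=m$ and $\kappa=0$. So $h$ is a form of degree $m$ on $B^*$. Any two of the open sets $B^*$ intersect, because some hyperplane passes through both centers. The form is thus the same for all balls, which proves (ii).

Finally, (8) and (9) give $T^*g=T^*(cL_Pf)$. Injectivity of the Radon transform yields $g=cL_Pf$. □

### 3.2 The logarithmic formula in even dimensions

By Theorem 1, no choice of $\nu$ removes the logarithm from the even-dimensional formula of [11]. We now classify the measures for which that formula survives with the logarithm in place. Let $\alpha(t)=t-t\log|t|$, with $\alpha(0)=0$, and consider the weights

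$$u(e,b)=\int_{\mathbb R^d}g(y)\,\alpha(e\cdot y+b)\,dy.\tag{10}$$

This is twice the odd part of the half-space integral used in [11]. The even part of a weight can only add a constant to the output.

**Theorem 2** *Let $d$ be even, $r=0$ and $\Omega=\mathbb R^d$. For a symmetric signed Radon measure $\nu$, the following are equivalent.*

*(i) For each $f\in\mathcal D(\mathbb R^d)$ there is a compactly supported integrable $g$, orthogonal to $\Pi_1$, whose weight (10) is $|\nu|$-integrable and satisfies $T(u\nu)\equiv f$.*

*(ii) $P\nu=\lambda$ for a form $P$ of degree $d+2$ whose degree in $b$ is at most $d$.*

*In that case one may take $g=-\tilde cL_Pf$, where $\tilde c=(-1)^{d/2}(2\pi)^{-d}$.*

**Proof.** Let $\eta_{-2}=-\alpha$ and $\eta_{j+1}=\eta_j'$, so that $\eta_0$ is the principal value of $1/t$. Define $\widetilde W_j$ like $W_j$, with $\eta_j$ in place of $\delta^{(j)}$. Radon's formula for even $d$ says that $f=T(\tilde w_f\lambda)$, where $\tilde w_f=\tilde c\,\widetilde W_df$. This weight is smooth, odd and $O(|b|^{-d-1})$.

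Assume (ii). The first rule in (7) holds for $\widetilde W_j$ when $j\ge-1$. The second holds when $j\ge1$, as one sees by differentiating $t\eta_0=1$. The bound on the degree in $b$ keeps us in these ranges, so $P\,\widetilde W_df=\widetilde W_{-2}L_Pf$. Every term of $L_P$ has $|\beta|\ge2$, so $g=-\tilde cL_Pf$ is orthogonal to $\Pi_1$. Its weight satisfies $u\nu=\tilde w_f\lambda$, which proves (i).

Assume (i), and denote the weight for $f$ by $u_f$. Proposition 1 gives $u_f\nu=\tilde w_f\lambda$. As in (9), there is a continuous $h$ with $u_f=h\tilde w_f$ and $h\nu=\lambda$.

Fix $e$. The functions

$$\phi_f(b)=\tilde c\,W_df(e,b),\qquad\psi_f(b)=-\int g(y)\,\vartheta_1(e\cdot y+b)\,dy$$

are $C^1$ and compactly supported. Their Cauchy integrals $\Phi_f(\zeta)=\int\phi_f(t)(\zeta-t)^{-1}dt$ and $\Psi_f(\zeta)=\int\psi_f(t)(\zeta-t)^{-1}dt$ extend continuously to the closed upper half-plane. On the real axis,

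$$\Phi_f=\tilde w_f-i\pi\phi_f,\qquad\Psi_f=u_f-i\pi\psi_f.$$

The identity $\Psi_f\Phi_{f'}=\Psi_{f'}\Phi_f$ holds for large real $\zeta$, hence on the closed half-plane. Off the axis,

$$\Phi_f(\zeta)=\tilde c\,d!\int f(y)(\zeta+e\cdot y)^{-d-1}dy,$$

which is nonzero for some $f$. At a real point $b$, the value $\Phi_f(b)$ runs through all of $\mathbb C$ as $f$ varies. Indeed, its imaginary part is a nonzero functional of $f$ supported on a hyperplane, while its real part is not supported there.

It follows that $\Psi_f=H\Phi_f$ for a single function $H$, holomorphic in the half-plane and continuous up to the axis. On the axis, $\operatorname{Re}(H\Phi_f)=h\operatorname{Re}\Phi_f$ for all $f$, so $H=h$ is real there. By reflection, $H$ is entire. Choosing $f$ with $\int f\ne0$ and using $\Psi_f=O(1/|\zeta|)$ gives $H=O(|\zeta|^d)$. Thus $h(e,\cdot)$ is a polynomial of degree at most $d$.

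Taking imaginary parts gives $\psi_f=h\phi_f$. By (2) with $r=1$, Proposition 3 applies on every ball with $N=d$, $n=d+2$ and $\kappa=0$. Hence $h$ is a form of degree $d+2$. □

## 4 Infinitely wide networks as Markov fields

### 4.1 The Markov theorem

**Theorem 3** *Let $\nu$ be positive and symmetric, and let $\rho$ be the density of its absolutely continuous part.*

*(a) Let $B$ be a ball and $U$ an open convex set with $B\Subset U\Subset\Omega$. Suppose that $1/\rho$ is integrable over $U^*$ and that $k(U,\Omega\setminus\overline B)<\infty$. Then $d$ is odd, and $1/\rho$ agrees almost everywhere on $B^*$ with a form of degree $m$.*

*(b) If $d$ is odd and $\nu=\lambda/P$ for a form $P$ of degree $m$ that is positive on $\Omega^*$, then $F$ is Markov in $\Omega$.*

**Proof.** (a) Put $V=\Omega\setminus\overline B$ and let $f\in\mathcal D(B)$. Fourier inversion gives $f(x)=\int_{S^{d-1}}\phi(e,e\cdot x)\,de$, where

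$$\phi(e,t)=(2\pi)^{-d}\operatorname{Re}\int_0^\infty\hat f(\tau e)\exp(i\tau t)\,\tau^{d-1}d\tau.$$

Let $w(e,b)=(\partial_t^{r+1}\phi)(e,-b)$ on $U^*$, and $w=0$ elsewhere. Units outside $U^*$ restrict to members of $\Pi_r$ on $U$. So Taylor's formula with integral remainder shows that $T(w\lambda)\equiv f$ on $U$.

Take the function $w/\rho$, redefined as zero off $U^*$ and on a $\lambda$-null set carrying the singular part of $\nu$. It lies in $L^2(\nu)$ because $w$ is bounded and $1/\rho$ is integrable. Let $u_f$ be its projection onto $G(U)$. This depends linearly on $f$, is reduced, and vanishes off $U^*$. By (5),

$$T(u_f\nu)\equiv f\text{ on }U,\qquad u_f\perp G(U\cap V).$$

Since $k(U,V)$ is finite, the space $\mathcal N=\{f:u_f\perp G(V)\}$ has finite codimension in $\mathcal D(B)$. For $f\in\mathcal N$ we also have $T(u_f\nu)\equiv0$ on $V$. The two polynomials agree on $U\cap V$, so $T(u_f\nu)\equiv f$ on $\Omega$. As $\mathcal N\ne\{0\}$, Proposition 2 shows that $d$ is odd and that $u_f\nu=w_f\lambda$. In particular,

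$$u_f=w_f/\rho\quad\lambda\text{-almost everywhere on }U^*\qquad(f\in\mathcal N).$$

By the Cauchy–Schwarz inequality,

$$\int_{U^*}|u|\,d\lambda\le\|u\|_{L^2(\nu)}\Big(\int_{U^*}\frac{d\lambda}{\rho}\Big)^{1/2}.$$

Therefore $u\mapsto\int b^ju\,1_{U^*}\,db$ is continuous from $G(U)$ to $L^1(S^{d-1})$. By (2), it sends a dense subspace into the finite-dimensional space $\mathcal F_{j+r+1}$, so it sends all of $G(U)$ there. Apply Proposition 3 with $h=1/\rho$, $N=d+r$ and $n=m$, noting that $d\ge3$.

(b) Once (8) is available, the argument follows the Hilbert space method of [13, 20]. Let $U\Subset\Omega$ be nonempty, let $U\cup V=\Omega$, and let $u\in G(U)\ominus G(U\cap V)$. We must show that $u\perp G(V)$.

All members of $G(U)$ vanish off one compact subset of $\Omega^*$, on which $P$ and $1/P$ are bounded. Hence $u\nu=w\lambda$ with $w\in L^2(\lambda)$. Put $q=T(u\nu)$. For $|\beta|=m/2$ and any test function $\phi$, formulas (7) and (4) give

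$$\Big|\int q\,\partial^\beta\phi\Big|=\Big|\int w\,e^\beta\,W_{(d-1)/2}\phi\,d\lambda\Big|\le C\|w\|_2\|\phi\|_2.$$

So $q\in H^{m/2}_{\rm loc}$.

By (5), $q$ equals some $p\in\Pi_r$ on $U\cap V$. The set $K=\Omega\setminus V$ is a compact subset of $U$. Choose $\chi\in\mathcal D(U)$ equal to $1$ near $K$, and put $q_1=\chi(q-p)$. Then $q_1=q-p$ on $U$ and $q_1=0$ on $V$.

By mollification, choose $f_n\in\mathcal D(U)$ converging to $q_1$ in $H^{m/2}$. By (8) and (3),

$$u_n=Pw_{f_n}=T^*(cL_Pf_n)\in G(U),\qquad T(u_n\nu)=f_n.$$

Formula (4) with $j=d+r$ shows that $(u_n)$ is Cauchy in $L^2(\nu)$. Its limit $u'\in G(U)$ satisfies $T(u'\nu)=q_1$. Now $T((u-u')\nu)=p$ on $U$, so $u-u'$ both belongs to $G(U)$ and is orthogonal to it. Hence $u=u'$. Thus $T(u\nu)=q_1$ vanishes on $V$, and $u\perp G(V)$ by (5). □

**Corollary 1** *Let $\nu=\rho\lambda$ be positive and symmetric, with $\rho$ locally bounded and $1/\rho$ locally integrable on $\Omega^*$. The following are equivalent.*

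*(i) $F$ is Markov in $\Omega$.*

*(ii) $k(U,V)$ is finite for all open $U,V$ with $U\Subset\Omega$ and $U\cup V=\Omega$.*

*(iii) $d$ is odd and $1/\rho$ agrees almost everywhere with a form of degree $m$.*

*(iv) The integral formula of Theorem 1 holds for $\nu$.*

**Proof.** Clearly (i) implies (ii). Theorem 3(a) gives (iii) from (ii), since the forms for different balls agree as before. Under (iii), the form is positive on $\Omega^*$ because $\rho$ is locally bounded, so Theorem 3(b) gives (i). Theorem 1 shows that (iii) and (iv) are equivalent. □

The corollary does not depend on working modulo polynomials. Suppose that $\nu$ extends to a positive symmetric measure on $Z$ with $\int(1+|b|)^{2r}d\nu<\infty$. Then $F(g)$ is defined for every test function, and one may replace $G(U)$ by the closure of $T^*\mathcal D(U)$.

This enlarges $G(U)$, $G(V)$ and $G(U\cap V)$ by the same finite-dimensional space, generated by test functions in $U\cap V$ dual to a basis of $\Pi_r$. Finite rank for the new spaces thus implies finite rank for the old ones. Conversely, the proof of (b) goes through with $p=0$, since the units that miss the convex hull of $\overline U$ contribute only a polynomial on $U$.

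### 4.2 Examples

For $r=0$, the variance of $F(x)-F(y)$ is the measure of the set of hyperplanes separating $x$ from $y$. The forms $(\|v\|^2+\epsilon b^2)^{(d+1)/2}$, with $\epsilon=0,1,-1$, give Lévy's Brownian motion in Euclidean, spherical and hyperbolic geometry, the last on the unit ball. These are the settings of [15, 16]. Forms independent of $b$ give stationary increments. For $d=3$, the squares of quadratic forms have 10 parameters and the forms independent of $b$ have 15, whereas the full Markov family has 35.

Now draw the input weights and bias $\theta=(v,b)$ from a symmetric probability density $\pi$ on $\mathbb R^{d+1}$ with finite moments of order $2r$. By homogeneity of the activation, the limiting field has

$$\rho(e,b)=\int_0^\infty\pi(se,sb)\,s^{m-1}ds.$$

If $\pi$ is a function of a norm $\|\theta\|$, then $1/\rho$ is a multiple of $\|\theta\|^m$. For odd $d$, Corollary 1 gives the following.

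* Every centered nondegenerate Gaussian law yields a Markov field.
* Independent coordinates with density proportional to $\exp(-|t|^p)$, $1\le p<\infty$, yield a Markov field in $\mathbb R^d$ exactly when $p$ is an even integer dividing $m$. Sufficiency is clear. Conversely, if $(1+|t|^p)^{m/p}$ is a polynomial, its expansion at $0$ makes $p$ an even integer, and the simple roots of $1+t^p$ force $p\mid m$. For $d=3$, the exponents are $2,4$ for Heaviside units and $2,6$ for ReLU units.
* The uniform law on $[-1,1]^{d+1}$ yields a Markov field in no domain. The form would have to be a multiple of some $\theta_i^m$, and this vanishes somewhere in every $B^*$.

For even $d$, none of these laws yields a Markov field in any domain.

## 5 Discussion

The formula of Kainen, Kůrková and Vogt belongs to a family indexed by forms, and Theorems 1 and 2 show that the family is complete for the two types of formula considered. The role of parity does not come from the uniform measure. It persists for all symmetric measures, including signed and singular ones.

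The operators also describe a learning cost. For $\nu=\lambda/P$ as in Theorem 3(b), the weight $Pw_f$ lies in $G(\Omega)$. It therefore has the least $L^2(\nu)$ norm among weights representing $f\in\mathcal D(\Omega)$, and its squared norm is $c\int fL_Pf$. For uniformly distributed units this is the polyharmonic spline energy, whose connection with wide networks was studied by Jin and Montúfar [10] and Bach [1].

Some hypothesis on $\rho$ is needed in Theorem 3(a). A network with finitely many units is determined inside a shell by its values on the shell, in every dimension $d\ge2$. We have not classified the Markov fields for which $1/\rho$ fails to be locally integrable. Nor have we decided the converse of Theorem 3(a) when the form has zeros in $\Omega^*$ or $\nu$ has a singular part. Theorems 1 and 2 have none of these restrictions.
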